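# The Price of the Scaling Function

Claude

*Autonomous unpublished manuscript*

## Optimal Work for Stationary Points when Oracle Error Grows with Distance

**Abstract** Consider finding an $\epsilon$-stationary point of a smooth non-convex function on $\mathbb R^d$ when effort $n$ buys the function value at $x$ to within $\Gamma(x)n^{-\alpha}$. For the Adaptive Sampling Gradient Method with forward differences, Hashemi, Pasupathy and Taaffe state a work exponent arbitrarily close to $2+2/\alpha$, regardless of the scaling function $\Gamma$. We show that unbounded scaling functions can put this exponent beyond the reach of every method. For $\Gamma(x)=(1+\|x\|)^q$ and each fixed $d\ge10+8/\alpha$, we determine the optimal exponent in three settings. (i) Uniformly over functions with a bounded initial gap, it is $\kappa_\infty=2+(2+q)/\alpha$. (ii) Uniformly over functions with a global minimizer in the unit ball, it is $\kappa_\infty D/(D+1+q/\alpha)$, where $D=d/2+1/\alpha$. (iii) If the minimum is attained and constants may depend on the function, it is the expression in (ii) with $d-1$ in place of $d$. In the last setting, the best exponent available for all continuous $\Gamma$ is $(d-1)/2+1/\alpha$. The upper bounds are deterministic, and the lower bounds cover randomized methods.

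**Keywords** Inexact Oracle · Work Complexity · Lower Bounds · Derivative-Free Optimization

## 1 INTRODUCTION

Consider the problem

$$\text{find } x\in\mathbb R^d \text{ with } \|\nabla f(x)\|\le\epsilon, \tag{P}$$

where $f$ is bounded below and has a $1$-Lipschitz gradient. We see $f$ only through an *inexact oracle*. For a point $x$ and an integer effort $n\ge1$, it returns a number $f(n;x)$ such that

$$|f(n;x)-f(x)|\le\Gamma(x)\,n^{-\alpha}. \tag{FE}$$

The decay rate $\alpha>0$ and the continuous *scaling function* $\Gamma\ge1$ are known.

Up to constants, this is the model of Hashemi, Pasupathy and Taaffe [5] for objectives computed by quadrature or quasi-Monte Carlo. It allows $\Gamma$ to be unbounded, and in their portfolio example $\Gamma$ grows quadratically. Yet $\Gamma$ does not appear in the work exponent that they state for their Adaptive Sampling Gradient Method (ASGM), which is arbitrarily close to $2+2/\alpha$ with forward differences.

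A descent method can travel a distance of order $1/\epsilon$ before the gradient becomes small, and accuracy is expensive that far out. A method could instead search near the origin, where accuracy is cheap but many points must be tried. We determine the best trade-off between the two.

### 1.1 Terminology, Notation, and Convention

We write $C_L^{1,1}$ for the functions with an $L$-Lipschitz gradient, and use three subclasses of $C_1^{1,1}$:

- $\mathcal G$ consists of the functions with $f(0)-\inf f\le1$;
- $\mathcal B$ consists of those with a global minimizer in the closed unit ball;
- $\mathcal M$ consists of those that attain their infimum.

A *method* receives a budget $W$, makes adaptive and possibly randomized queries of total effort at most $W$, and returns a point $\hat x(W)$. That point need not have been queried.

The *uniform work* $W_{\mathcal F}(\epsilon)$ of a class $\mathcal F$ is the least budget with which some method solves (P), with probability at least $1/2$, for every $f\in\mathcal F$ and every oracle satisfying (FE).

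The bounds in [5] have constants that depend on $f$. Accordingly, a method *attains the exponent $\kappa$ instancewise* on $\mathcal F$ if, for every $f\in\mathcal F$ and every oracle,

$$\limsup_{W\to\infty}W\,\|\nabla f(\hat x(W))\|^{\kappa}<\infty\quad\text{almost surely}.$$

The *optimal instancewise exponent* is the infimum of such $\kappa$.

Unless stated otherwise, we assume

$$\Gamma(x)=(1+\|x\|)^q,\qquad q\ge0,\qquad d\ge10+8/\alpha. \tag{A}$$

The letters $c,C$ denote positive constants that may depend on $d,\alpha,q$ and may change from line to line.

### 1.2 Related Literature

The closest work on growing errors is by Fazla, Kaya, Upadhyay and Hashemi [3]. For stochastic gradients whose variance grows quadratically with distance, they prove an $\Omega(\epsilon^{-6})$ bound by placing a high-dimensional hard instance far from the starting point. We borrow that placement. Carmon, Duchi, Hinder and Sidford [2] hide a global minimizer in a small bump, another device we use. In high dimension such a bump cannot be found. In fixed dimension it can, and this creates the trade-off studied here.

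For exact oracles, Vavasis [9] combines grid search with descent, and Bubeck and Mikulincer [1] alternate hyperplane cuts with descent in their cut-and-flow algorithm. Our upper bounds adapt these two algorithms. A valley that descends against a background slope is the basis of the planar lower bounds in [9] and in Hollender and Zampetakis [6].

Zhou, Liu and Suzuki [10] prove that $\Omega(\epsilon^{-2})$ exact queries are needed in each dimension $d\ge7$, and [4] obtains this exponent for $d\ge6$. Those statements count queries without pricing accuracy, so we prove the version we need as Lemma 2. Priced accuracy in convex optimization is studied in [7, 8]. Our contribution is the sharp dependence of the work on the growth of $\Gamma$.

### 1.3 Summary of the Main Results

Define

$$\kappa_\infty=2+\frac{2+q}{\alpha},\qquad D_p=\frac p2+\frac1\alpha,\qquad \vartheta_p=\frac{\kappa_\infty}{D_p+1+q/\alpha},\qquad \kappa_p=\vartheta_pD_p .$$

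Under (A), $0<\vartheta_p<1$ for $p\in\{d-1,d\}$. The choice $\tau=\epsilon^{\vartheta_p}$ gives

$$\tau^{-D_p}=\frac{\tau}{\epsilon^2}\left(\frac{(\tau/\epsilon)^q}{\epsilon^2}\right)^{1/\alpha}=\epsilon^{-\kappa_p}. \tag{1}$$

The first expression is the cost of minimizing over a bounded $p$-dimensional set to within $\tau$. The second is the cost of then descending by $\tau$, along a path that may reach distance $\tau/\epsilon$.

**Table 1:** Optimal work exponents for $d\ge10+8/\alpha$. The example has $\alpha=1$, $d=20$ and, in the first three rows, $q=2$. For that example, the exponent stated in [5] is arbitrarily close to $4$.

| Class | Guarantee | Scaling function | Exponent | Example |
|---|---|---|---|---|
| $\mathcal G$ | uniform | as in (A) | $\kappa_\infty$ | $6$ |
| $\mathcal B$ | uniform | as in (A) | $\kappa_d$ | $33/7$ |
| $\mathcal M$ | instancewise | as in (A) | $\kappa_{d-1}$ | $14/3$ |
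| $\mathcal M$ | instancewise | worst continuous $\Gamma$ | $D_{d-1}$ | $21/2$ |

For $q>0$, we have $\kappa_{d-1}>2+2/\alpha$ exactly when $D_{d-1}>(2+2/\alpha)(1+\alpha/q)$. Thus any polynomial growth defeats the exponent of [5] in a large enough fixed dimension, even when a minimizer exists.

### 1.4 Paper Organization

Section 2 shows where the scaling function enters the analysis of ASGM. Section 3 gives the descent routine used in the upper bounds. Section 4 constructs the hard instances and proves the main results. Section 5 concludes.

## 2 A Motivating Context

In passing from (47) to (48), the proof of Theorem 1 in [5] treats the scaling function as bounded along the iterates. This is valid if the scaling function or the sublevel sets of $f$ are bounded, but it fails in general.

Take $d=1$ and $f'(x)=-\tfrac12(1+\max(x,0))^{-2}$, so that $f$ is convex, smooth and bounded below. Give ASGM exact gradients, with the declared scaling function $(1+|x|)^q$. Let $\mu'$ denote the exponent $\mu(\alpha)-\delta$ in its sampling rule $(SS_c)$. At an iterate where $|f'|=\epsilon<1/2$, the scaling function equals $(2\epsilon)^{-q/2}$, so the rule spends at least $c\,\epsilon^{-(1+q/2)/\mu'}$. If $q>4\mu'$, this single iteration exceeds the stated total of $\mathcal O(\epsilon^{-2-1/\mu'})$.

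This example concerns one method and a function with no minimizer. The lower bounds below remove both restrictions.

## 3 The Gradient Approximator and the Descent Routine

Evaluating $f(x)$ to a tolerance $e\le1$ costs at most $2(\Gamma(x)/e)^{1/\alpha}$. Let $g$ be the forward-difference gradient with increment $\zeta=\epsilon/(10\sqrt d)$, formed from values with tolerance $\zeta^2$. Each coordinate has error at most $\zeta/2+2\zeta$, so $\|g-\nabla f(x)\|\le\epsilon/4$.

The routine $\mathrm{Descend}(x,\tau)$ repeats the following at most $\lfloor16\tau/\epsilon^2\rfloor+1$ times. It computes $g$ and declares success if $\|g\|\le3\epsilon/4$. Otherwise it moves a distance $\epsilon/4$ in the direction $-g$.

**Lemma 1 (Descent)** *Let $f\in C_1^{1,1}$, $0<\epsilon\le\min(1,\tau)$, and let $\Gamma$ be any scaling function.*

*(i) The function $f$ decreases along the polygonal path of $\mathrm{Descend}(x,\tau)$. The routine either succeeds at a solution of (P) or lowers $f$ by more than $\tau$.*

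*(ii) Its work is at most $C\tau\epsilon^{-2}(\bar\Gamma/\epsilon^2)^{1/\alpha}$, where $\bar\Gamma$ is the maximum of $\Gamma$ within distance $5\tau/\epsilon$ of $x$.*

*Proof* Success implies $\|\nabla f\|\le\epsilon$. Otherwise the directional derivative is at most $-\epsilon/2$ at the start of the step and at most $-\epsilon/4$ throughout it. Each step therefore lowers $f$ by at least $\epsilon^2/16$. Counting steps and evaluations gives (ii). □

## 4 The Optimal Work Complexity

We first construct a valley whose end can be located only through many accurate evaluations. Let $\chi$ equal $1$ on $[0,1]$, $1-2(v-1)^2$ on $[1,\frac32]$, $2(2-v)^2$ on $[\frac32,2]$, and $0$ on $[2,\infty)$. Then

$$\min(\chi,1-\chi)\le|\chi'|. \tag{2}$$

Also put $\phi(v)=\int_0^v\min(\max(w,0),1)\,dw$ and $\beta(t)=\frac12+\phi(|t|)$, so that $\beta(t)=|t|$ for $|t|\ge1$. For large $K$ and $u=(t,y)\in\mathbb R\times\mathbb R^m$, define the background

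$$B(u)=\beta(t)+\phi\big(\|y\|+1-K^{25/32}\big).$$

It satisfies $0\le B\le1+2\|u\|$, $\|\nabla B\|\le2$ and $u^T\nabla B\ge0$.

**Lemma 2 (A Hidden Valley)** *Let $m\ge8+8/\alpha$ and $\delta\in(0,1)$. There are constants $C_1\ge1$ and $c_1,c_2\in(0,1]$, depending only on $m,\alpha,\delta$, with the following property. For all large $K$, some finite probability space carries a point $V=(2K,Y)$ and functions $P$, $P_e$, $\tilde P_e$ $(e>0)$ on $\mathbb R^{1+m}$ such that:*

*(i) $0\le P\le5K$, $|P_e-P|\le e$, and $P,\,B-P\in C_{C_1}^{1,1}$. The functions $P,P_e,\tilde P_e$ vanish unless $t\ge-1$ and $\|u\|\le6K$.*

*(ii) $\|\nabla(B-P)(u)\|\ge c_1$ whenever $\|u-V\|\ge3\sqrt K$.*

*(iii) If $\|u-V\|\le K^{3/4}$, then $B(u)=t$ and $P(u)=h(t)\chi(\|y-Y\|/\sqrt K)$. Here $|h'|\le2$, $h'=2$ for $t\le2K$, and $h'\le0$ for $t\ge2K+1$.*

*(iv) $Y$ is uniform on the integer points of norm at most $K^{25/32}/2$, and is independent of the family $(\tilde P_e)$.*

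*(v) Give a query $(e,u)$ the price $e^{-1/\alpha}$. Any adaptive procedure that always makes finitely many queries, of total price at most $c_2K$, receives the same answers from $(P_e)$ as from $(\tilde P_e)$ with probability at least $1-\delta$.*

*Proof* **Scales.** Let $R$ be a large constant. Put

$$r_j=r_0^{(5/4)^j},\qquad K_j=r_{j-2}^2=r_j^{1.28},\qquad M_j=\lfloor K_j/K_{j-1}\rfloor\le r_j^{0.256}.$$

Choose $k\ge1$ and $r_0\in[R,R^{5/4})$ so that $K_k=K$. Then $r_k=K^{25/32}$ and $r_{k-2}=\sqrt K$.

**Layers.** We call the coordinate $t$ time. A *layer* is a function $h(t)\chi(\|y-z(t)\|/r(t))$, with height $h$, center $z$ and radius $r$. Its *shell* is the set $r<\|y-z\|<2r$.

At each time, $P$ is the sum of a list of layers. The last is *active*, and the others are *walls*. Walls stay fixed except in step 5 below. The active height grows at rate $2$, in addition to any transfers. A gradual change from $w$ to $w'$ during $[t_0,t_0+T]$ follows the formula $w'+(w-w')\chi(1+(t-t_0)/T)$.

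A *call of level $j$* starts with an active layer of radius $r_{j-1}$ and center $z_0$, and delivers it to a target $z_+$. For $j\ge1$ it proceeds as follows.

1. Increase the radius to $r_j$. Then split the layer into a new active layer of height $K_j$ and a wall holding the remaining height, both with the same center and radius.
2. Decrease the active radius to $r_{j-2}$.
3. Put $z_i=z_0+\xi_i$ for $1\le i\le M_j$, where the $\xi_i$ are independent uniform integer points of norm at most $r_j/2$. Execute $M_j$ calls of level $j-1$, with targets $z_1,\dots,z_{M_j}$.
4. Increase the active radius to $r_{j-1}$.
5. Transfer the whole height of this call's wall to the active layer, and delete the wall.
6. Slide the center along the segment to $z_+$.

Each step other than step 3 is gradual and lasts $r_{j+1}$. A call of level $0$ consists of step 6 alone. The *span* of a call is the half-open time interval it occupies.

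The duration of a call satisfies $T_0=r_1$ and $T_j=5r_{j+1}+M_jT_{j-1}$. For large $R$ this gives

$$\frac{T_j}{K_j}\le5\sum_{i\ge0}r_i^{-0.03}\le1,\qquad \frac{K_j}{2K_0}\le N_j:=\prod_{i=1}^jM_i\le K_j. \tag{3}$$

To define $P$, start with one layer of center $0$, radius $r_k$ and height $\beta(t)+t$, for $t\le K/2$. Then perform steps 2 and 3 at level $k$. We regard this as the *root* call. It has no wall, and its span is all of $\mathbb R$. Let $Y$ be the target of its last subcall.

By (3), these steps finish by time $3K/2$. Afterwards the center stays at $Y$ and the radius stays at $\sqrt K$. The height is $2t$ until time $2K$. It then returns to zero by time $5K$, with $|h'|\le2$, $|h''|\le2$, and $h'\le0$ after time $2K+1$.

Only the centers are random. During a non-root call of level $j$, call a layer *own* if it is not the wall of a proper ancestor. Two facts follow from the construction.

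- By (3), the own layers have total height in $[K_{j+1},3K_{j+1}]$.
- During steps 3–5, all own layers except the call's wall are supported within $r_j/2+2r_{j-1}\le r_j-1$ of $z_0$. This follows by induction on $j$, and also holds at the root.

Consequently the shells of different walls are disjoint. The active shell meets the shell of a wall, or the set where $\nabla_yB\ne0$, only when the two are concentric.

**Smoothness.** In step 5 the transfer rate $p$ satisfies

$$0\le p\le CK_{j+1}/r_{j+1}=Cr_j^{0.35},$$

while the active layer has $h/r\ge K_j/r_{j-1}=r_j^{0.48}$. Set $p=0$ at other times. Since the active layer has $h\ge r$ on $[K/2,2K]$, it satisfies there

$$2+p\le Ch/r. \tag{4}$$

In every step, every layer obeys

$$h\le Cr^2,\quad |h'|\le Cr,\quad |h''|\le C,\quad \|z'\|+|r'|\le C,\quad \|z''\|+|r''|\le C/r .$$

Its second derivatives are therefore bounded. A fixed wall has zero Hessian off its shell, so at most three layers contribute to the Hessian at any point. Gradual changes have zero velocity at both ends, and a split preserves the sum of the layers and its time derivative. Hence $P$ is continuously differentiable with a Lipschitz gradient. The assertions about $P$ in (i), and assertion (iii), follow.

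**Assertion (ii).** For $t\le K/2$, either $\|y\|\le r_k$ and $\partial_t(B-P)=-1$, or $\|\nabla_y(B-P)\|\ge1$. For $t\ge2K+1$, we have $\partial_t(B-P)\ge1$. For $2K\le t\le2K+1$, that derivative equals $1$ unless $\|y-Y\|<2\sqrt K$.

Now let $K/2\le t\le2K$. Write $\chi_A$ for the value of the active profile, and put $\Lambda=h|\chi'|/r$ for that layer. Concentric contributions to $\nabla_y(B-P)$ all point outward, so $\|\nabla_y(B-P)\|\ge\Lambda$.

If $\chi_A=0$, then $\partial_t(B-P)\ge1$. If $\chi_A>0$, any wall being emptied has profile $1$ at $y$, and

$$\partial_t(B-P)=1+p-(2+p)\chi_A+\mathcal O(\Lambda).$$

By (2) and (4), this is within $C\Lambda$ of either $1+p$ or $-1$. The gradient norm is thus at least $\max(\Lambda,1-C\Lambda)\ge c_1$.

**The approximations.** A layer is *visible* to a query $(e,t,y)$ if its height, plus the heights of the layers after it in the list, exceeds $e$. Let $P_e$ be the sum of the visible layers. Then $|P_e-P|\le e$.

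For a non-root call $\mathcal C$, let $t_{\mathcal C}$ be the start of its step 6. A query *passes* $\mathcal C$ if $t\ge t_{\mathcal C}$ and $y$ lies in the support of a visible layer that is not the wall of a proper ancestor of $\mathcal C$. Obtain $P_e^{\mathcal C}$ from $P_e$ by deleting all such layers at times $t\ge t_{\mathcal C}$.

The runs of a procedure on $P_e$ and on $P_e^{\mathcal C}$ make the same queries, up to and including the first that passes $\mathcal C$. Moreover, $P_e^{\mathcal C}$ depends only on the offsets $\xi$ of the targets of calls $\mathcal C'$ with $t_{\mathcal C'}<t_{\mathcal C}$.

Take $\tilde P_e=P_e^{\mathcal C}$ for the last subcall $\mathcal C$ of the root. This gives (iv) and completes (i). For (v), we fix the random seed of the procedure and show that this last subcall is unlikely to be passed.

**Assertion (v).** Let $\mathcal C$ have level $j\ge1$ and subcalls $\mathcal C_1,\dots,\mathcal C_{M_j}$. Call $\mathcal C$ *bad* if, for some $i$, the first query that passes $\mathcal C_i$ has both of these properties:

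- its time lies in the span of $\mathcal C$ but after the span of $\mathcal C_i$;
- the price paid on the span of $\mathcal C$, through that query, is at most $K_j$.

Fix $i$ and condition on the offsets that determine $P_e^{\mathcal C_i}$. A query as above has $e<3K_{j+1}$. The run on $P_e^{\mathcal C_i}$ therefore contains at most $K_j(3K_{j+1})^{1/\alpha}$ candidates, all now fixed.

Consider a candidate. At its time, every layer through which it could pass $\mathcal C_i$ is supported within $2r_{j-1}$ of a convex combination of at most two of the points $z_i,\dots,z_{M_j},z_+$. The weights are non-random, and $z_+$ is absent at the root. Under our conditioning these points are independent, and each is uniform on a lattice ball of radius at least $r_j/2$. One weight is at least $1/2$, so the candidate passes with probability at most $(Cr_{j-1}/r_j)^m$. Summing over candidates and over $i$,

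$$\Pr(\mathcal C\text{ is bad})\le Cr_j^{\,0.256+1.28+1.6/\alpha-m/5}\le Cr_j^{-0.064}.$$

Here $C$ does not depend on $R$. Choose $R$ so that these bounds sum over $j\ge1$ to at most $\delta/2$. By Markov's inequality, with probability at least $1-\delta$, at least half of the $N_k$ calls of level $0$ have no bad ancestor.

Say that $\mathcal C$ is passed *regularly* if the first query that passes it has its time in the span of $\mathcal C$. Let $n(\mathcal C)$ count the level-$0$ calls reached from $\mathcal C$ along a chain with no bad call, $\mathcal C$ included. We claim that by the time $\mathcal C$ is passed regularly, the price paid on its span is at least $c_0n(\mathcal C)$, where $c_0=(3K_1)^{-1/\alpha}$.

At level $0$ the claim holds because the passing query has $e<3K_1$. At level $j\ge1$ it is immediate if $\mathcal C$ is bad or the price exceeds $K_j$. In the remaining case, every subcall has been passed no later than $\mathcal C$. The first query to pass a subcall has its time in the span of $\mathcal C$, since with a later time it would have passed $\mathcal C$ irregularly. As $\mathcal C$ is not bad, every subcall was passed regularly. Their spans are disjoint, so induction proves the claim.

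Finally, suppose that half of the level-$0$ calls have no bad ancestor, and that the last subcall of the root is passed at a total price of at most $K$. The root is not bad, so all its subcalls were passed regularly. The price is then at least $c_0N_k/2\ge c_0K/(4K_0)$. Since $r_0<R^{5/4}$, this proves (v) with $c_2$ independent of $K$. □

### 4.1 Work Complexity when $f\in\mathcal G$

**Theorem 1 (Bounded Initial Gap)** *Under (A), $W_{\mathcal G}(\epsilon)=\Theta(\epsilon^{-\kappa_\infty})$ as $\epsilon\to0$. A deterministic method achieves the upper bound.*

*Proof* By Lemma 1, $\mathrm{Descend}(0,1)$ succeeds within the stated work.

For the lower bound we keep a parameter $\tau\ge\epsilon$, which will be reused. Apply Lemma 2 with $m=d-1$, $\delta=1/8$ and $K=\tau/\ell^2$, where $\ell=4C_1\epsilon/c_1$. With $u(x)=x/\ell-(2K,0)$, put

$$f_0(x)=\frac{\ell^2}{2C_1}(B-P)(u(x)).$$

Then $f_0\in C_{1/2}^{1,1}$, $f_0\ge-3\tau$ and $f_0(0)\le\tau$. Also $\|\nabla f_0(x)\|\ge2\epsilon$ unless $\|u(x)-V\|<3\sqrt K$.

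Define $f_0(n;x)$ by replacing $P$ with $P_e$, where $e=\Gamma(x)n^{-\alpha}/\ell^2$. Its error is at most half of what (FE) allows. The value of $P_e$ is needed only when $\|x\|\ge\tau/\ell$, and its price is then at most $n\big(\ell^2/(\tau/\ell)^q\big)^{1/\alpha}$. So Lemma 2(v) applies whenever

$$W\le c\,\frac{\tau}{\epsilon^2}\left(\frac{(\tau/\epsilon)^q}{\epsilon^2}\right)^{1/\alpha}. \tag{5}$$

With probability at least $7/8$, the method returns the point that it would return using $\tilde P_e$. That point is independent of $Y$, so it solves (P) with probability $\mathcal O(K^{-9m/32})=o(1)$.

Take $\tau=1/4$. Then $f_0\in\mathcal G$, and for some outcome of $f_0$ the success probability is below $1/2$. □

Without further information, then, the growth of $\Gamma$ multiplies the work by $\epsilon^{-q/\alpha}$, and descent is optimal.

### 4.2 Work Complexity when $f\in\mathcal B$

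**Theorem 2 (A Minimizer in the Unit Ball)** *Under (A), $W_{\mathcal B}(\epsilon)=\Theta(\epsilon^{-\kappa_d})$ as $\epsilon\to0$. A deterministic method achieves the upper bound.*

*Proof* Put $\tau=\epsilon^{\vartheta_d}$. Evaluate $f$ to tolerance $\tau$ on a $\sqrt\tau$-net of the unit ball, at cost $\mathcal O(\tau^{-D_d})$. The gradient vanishes at a minimizer, so the point $x$ with the smallest reported value has $f(x)\le\min f+3\tau$. Hence $\mathrm{Descend}(x,3\tau)$ succeeds, and (1) gives the upper bound.

For the lower bound, take $f_0$ from the previous proof with this $\tau$. Let $Z$ be uniform in the ball of radius $1/2$, independently of $f_0$, and put

$$f(x)=f_0(x)-8\tau\,\chi\!\left(\frac{\|x-Z\|}{8\sqrt\tau}\right).$$

Then $f\in C_1^{1,1}$. For small $\epsilon$ we have $K\ge1/\ell$, and so $f_0\le4\tau$ on the unit ball. Thus $f(Z)\le-4\tau$, whereas $f\ge-3\tau$ off the support of the bump. It follows that $f\in\mathcal B$.

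The oracle returns $f_0(n;x)$, and subtracts the bump only if $n^{-\alpha}<16\tau$. This satisfies (FE).

Let $W=c\tau^{-D_d}$, which satisfies (5) by (1). Consider the run that uses $\tilde P_e$ and no bump. It is independent of $(Y,Z)$. It makes at most $W(16\tau)^{1/\alpha}$ queries accurate enough to show the bump, and each lies in its support with probability at most $C\tau^{d/2}$. For small $c$, this run agrees with the real one with probability at least $3/4$. Its output lies in the bump, or has $\|u(\hat x)-V\|<3\sqrt K$, with probability $o(1)$. Everywhere else $\|\nabla f\|\ge2\epsilon$. □

Theorem 2 says that no method improves on one grid search followed by one descent by more than a constant factor.

### 4.3 Instancewise Work Complexity when $f\in\mathcal M$

The bump in Theorem 2 cannot make one function hard for all small $\epsilon$. Once found, its basin supplies stationary points at bounded distance from then on. We therefore hide a whole curve of minimizers inside a nested sequence of tubes. A curve is easier to hit than a point, which accounts for the change from $d$ to $d-1$.

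Write $x=(x_1,x')$. Consider an *axis* $a:\mathbb R\to\mathbb R^{d-1}$ and a *radius* $r:\mathbb R\to(0,\infty)$. Both are required to have bounded Lipschitz derivatives, with $r(x_1)\ge\eta(1+|x_1|)$ for some $\eta\in(0,1]$. The *straightened coordinates* are $(x_1,v)$, where $v=x'-a(x_1)$. Put $\nu=\|v\|/r(x_1)$.

A function $G\ge0$ with a Lipschitz gradient is a *channel* around $(a,r)$ if it vanishes on $\{\nu\le1\}$ and, for some $\sigma>0$, satisfies the following in straightened coordinates:

$$\nu>1\ \text{ and }\ \|\nabla G\|\le\sigma\quad\Longrightarrow\quad \nu<2,\ \ \nabla G\ne0,\ \ \angle\big(\nabla G,(0,v)\big)\le\tfrac1{10}. \tag{6}$$

For example, take $a=0$ and $r=\sqrt{1+x_1^2}/100$. A small positive multiple $G_0$ of $\phi(\|x'\|-r(x_1))$ is a channel in $C_{1/2}^{1,1}$.

We now refine a given channel $G$. Fix $\delta\in(0,1)$, a large constant $A$ and a small constant $\gamma\le1$. For small $\ell$, put

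$$\tau=\ell^{\vartheta_{d-1}},\qquad S=\tau/\ell^2,\qquad \rho=\tau/\ell,\qquad K=S/A.$$

As $\ell\to0$, we have $\tau\to0$ and $\rho\to\infty$. Take $P$ and $V$ from Lemma 2 with $m=d-2$. Independently, let $U$ be uniform on the integer points of $\mathbb R^{d-1}$ of norm at most $\eta/(4\ell)$. Put

$$\omega_0(\lambda)=\chi(4|\lambda-1|),\quad \omega_1(\lambda)=\chi(4|\lambda|),\quad \omega_2(\lambda)=1-\chi(8|\lambda|)+\phi(|\lambda|-2).$$

In the coordinates $(s,u)=(x_1,v)/\ell$, define

$$F=S+\beta(s-S)+B(u)-\omega_0(s/S)P(u),$$

$$\bar a(s)=\omega_1(s/S)U+\omega_2(s/S)V,\qquad \bar r(s)=\sqrt{S+s^2/S},\qquad \nu^+=\frac{\|u-\bar a(s)\|}{\bar r(s)},$$

$$\Phi=\gamma\ell^2\,\chi(\nu/2)\,\big(1-\chi(\nu^+)\big)F,\qquad G^+=G+\Phi. \tag{7}$$

The function $F$ tilts the old floor toward the distant slice $x_1=\rho$ and places the valley there. The factor $1-\chi(\nu^+)$ cuts a thinner tube through the end of the valley, so that no local minimum is left behind.

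**Lemma 3 (Refining a Channel)** *For suitable $A$ and $\gamma$, all small $\ell$, and every outcome, the following hold with constants that may depend on $G$ and $\delta$ but not on $\ell$.*

*(i) $\{\nu^+\le4\}\subset\{\nu<1\}$.*

*(ii) $\Phi\in C_\delta^{1,1}$, and $0\le\Phi(x)\le E(x):=C_2(\tau+\ell|x_1|)$.*

*(iii) $\|\nabla G^+\|\ge c\ell$ on $\{\nu^+\ge2\}$.*

*Moreover, $G^+$ is a channel with axis $a(x_1)+\ell\bar a(x_1/\ell)$ and radius $\ell\bar r(x_1/\ell)$.*

*Proof* Straightening changes gradient norms by bounded factors, so we work in straightened coordinates.

The set $\{\nu<1\}$ contains $\{\|u\|<\eta(1/\ell+|s|)\}$. Since $\omega_2(\lambda)\le8|\lambda|$ and $\|V\|\le3K$, on $\{\nu^+\le4\}$ we have

$$\|u\|\le\frac{\eta}{4\ell}+\frac{24|s|}{A}+4\sqrt S+\frac{4|s|}{\sqrt S}.$$

As $\sqrt S=o(1/\ell)$, assertion (i) follows for $A\ge100/\eta$. The support of $\omega_0P$ also lies in $\{\nu<1\}$, because $\|u\|\le12s/A$ there. For large $A$ and small $\ell$, we further have

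$$\|\bar a'\|+2|\bar r'|\le\tfrac1{100},\qquad \|\bar a''\|+|\bar r''|\le C/\bar r. \tag{8}$$

We turn to (ii). Lemma 2(i) gives $\|\nabla P\|\le C\sqrt K$. Hence $F$ has bounded second derivatives, and

$$\|\nabla F\|\le C\sqrt S,\qquad (S+|s|)/4\le F\le C(S+|s|+\|u\|).$$

On the shell $1\le\nu^+\le2$, we have $F\le C\sqrt S\,\bar r\le C\bar r^2$. By (8), also $\|\nabla\nu^+\|\le C/\bar r$ and $\|\nabla^2\nu^+\|\le C/\bar r^2$ there. So $\Psi=(1-\chi(\nu^+))F$ has bounded second derivatives, and $\|\nabla\Psi\|\le C\sqrt S$.

As a function of $(x_1,v)$ on $\{\nu\le4\}$, the product $\ell^2\Psi$ therefore has value at most $C(\tau+\ell|x_1|)$, gradient at most $C\sqrt\tau$, and bounded Hessian. The first two derivatives of $\chi(\nu/2)$ are $\mathcal O(1/(1+|x_1|))$. It follows that $\|\nabla\Phi\|\le C\gamma\sqrt\tau$ and $\|\nabla^2\Phi\|\le C\gamma$. These bounds persist in the original coordinates, and a small $\gamma$ gives (ii).

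For (iii), note that both terms of $\partial_sF$ have the sign of $s-S$, so $|\partial_sF|\ge1$ when $|s-S|\ge1$. When $|s-S|<1$, we have $\omega_0=1$, $\bar a=V$ and $\bar r\ge3\sqrt K$. Lemma 2(ii) then yields

$$\|\nabla F\|\ge c_1\quad\text{on }\{\nu^+\ge1\}. \tag{9}$$

Let $\nu^+\ge2$. If $\|\nabla G\|>\sigma$, then $\|\nabla G^+\|\ge\sigma/2$ for small $\ell$. Otherwise $\nu<2$ and $\nabla\Phi=\gamma\ell\nabla F$. If $\nu\le1$, then $\nabla G=0$ and (9) applies. If $1<\nu<2$, then $\nabla_uF=\nabla B$ has a non-negative inner product with $v$. By (6), the angle between $\nabla G$ and $\nabla\Phi$ is at most $\pi/2+1/10$, so $\|\nabla G^+\|\ge\|\nabla\Phi\|/2$. This proves (iii).

It remains to verify (6) for $G^+$. We first show that, on the shell $1\le\nu^+\le2$, the angle between $\nabla F$ and $\nabla\nu^+$ is bounded away from $\pi$. By (8), $|\partial_s\nu^+|\le\|\nabla_u\nu^+\|/100$. For $s\notin[S/2,3S/2]$, we have $|\partial_sF|=1$ and $\|\nabla_uF\|\le2$, which suffices.

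The rest of the shell is compact, so there we need only exclude exactly opposite directions. In that part $\bar a=V$, and Lemma 2(iii) applies. The vector $\nabla_yF$ is a non-negative multiple of $y-Y$, and $\nabla_y\nu^+$ is a positive multiple. Opposite directions would therefore require $y=Y$. Then $|t-2K|\ge1$ and $\nabla_uF=(1-\omega_0h',0)$, which has norm at most $3$. If $|s-S|\ge1$, the bound $|\partial_sF|\ge1$ excludes opposition. If $|s-S|<1$, both $\partial_tF$ and $\partial_t\nu^+$ have the sign of $t-2K$.

On the shell,

$$\nabla\Psi=(1-\chi(\nu^+))\nabla F+|\chi'(\nu^+)|\,F\,\nabla\nu^+.$$

By the angle bound and (9), a small gradient forces $\nu^+$ to be near $1$. There $(1-\chi)/|\chi'|=(\nu^+-1)/2$. For fixed $\ell$, the norm $\|\nabla F\|$ is bounded and $F\|\nabla\nu^+\|$ is bounded below. So the direction of $\nabla\Psi$ tends uniformly to that of $\nabla\nu^+$ as $\nu^+\downarrow1$. In the new straightened coordinates, (8) puts that direction within $1/100$ of the radial one. Together with (iii), this gives (6) for a sufficiently small new $\sigma$. □

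**Theorem 3 (Attained Minimum, Instancewise)** *Under (A), the optimal instancewise exponent on $\mathcal M$ is $\kappa_{d-1}$. More precisely:*

1. *Every $\kappa>\kappa_{d-1}$ is attained instancewise on $\mathcal M$ by a deterministic method.*
2. *There are budgets $W_j\to\infty$ with the following property. For every method, there exist $f\in\mathcal B$ and an oracle satisfying (FE) such that, almost surely, for all large $j$,*
$$\|\nabla f(\hat x(W_j))\|\ge W_j^{-1/\kappa_{d-1}}/\log W_j .$$

*Proof* **First assertion.** Put $\epsilon=W^{-1/\kappa}$ and $\tau=\epsilon^{\vartheta_{d-1}}$. For $b=1,2,\dots$, run the two procedures below on $Q=[-b,b]^d$. Stop when a descent succeeds, or return $0$ when the next query would exceed the budget.

*Boundary search.* Evaluate a $\sqrt\tau$-net of $\partial Q$ to tolerance $\tau$. Run $\mathrm{Descend}(\cdot,3\tau)$ from the point with the smallest reported value.

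*Cut and flow.* Let $x$ be the best reported point of a net of $Q$, with mesh and tolerance both $1/\log(1/\epsilon)$. Starting from $Q'=Q$, repeat the following while $\operatorname{diam}Q'>\sqrt\tau$.

- Bisect a longest side of $Q'$ by a cut $\Sigma$.
- Evaluate, to tolerance $\tau$, the point $x$ and a product grid on $\Sigma$ that has mesh at most $\sqrt{\tau/d}$ and includes the endpoints of each side.
- Run $\mathrm{Descend}(\cdot,6\tau)$ from the best reported point, and let $x$ be its endpoint.
- Replace $Q'$ by a half containing $x$. Abandon the procedure if there is none.

By Lemma 1 and (1), the two procedures cost at most $C_b\,\epsilon^{-\kappa_{d-1}}\log(1/\epsilon)=o(W)$ for each fixed $b$.

Fix $b$ such that $Q$ contains a minimizer of $f$. If $\partial Q$ contains one, the boundary search succeeds, as in Theorem 2. Otherwise, for small $\epsilon$, cut and flow starts with

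$$x\in Q',\qquad f(x)<\min_{\partial Q'}f-3\tau. \tag{10}$$

We show that each unsuccessful round preserves (10). A minimizer of $f$ over $\Sigma$ lies in the relative interior of a face, along which its gradient vanishes. That face contains a grid point within distance $\sqrt\tau$. The descent therefore starts at a value at most $\min(f(x),\min_\Sigma f)+3\tau$, which is below $\min_{\partial Q'}f$. It stays in $Q'$ and lowers $f$ by more than $6\tau$, restoring (10) for the chosen half.

But (10) is impossible once $\operatorname{diam}Q'\le\sqrt\tau$. It would give an interior minimizer of $f$ over $Q'$, and then $f$ would vary by at most $\tau/2$ on $Q'$. So some descent succeeds, for all large $W$.

**Second assertion.** Starting from $G_0$, apply Lemma 3 repeatedly with $\delta_j=2^{-j-1}$ and fresh randomness. This gives $G_j=G_{j-1}+\Phi_j$, with tube coordinates $\nu_j$ and envelopes $E_j$. The earlier stages have finitely many outcomes, so all parameters at stage $j$ can be chosen non-random. Take $\ell_j$ so small that $E_j\le E_{j-1}/2$ for $j\ge2$.

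The sum $f=G_0+\sum_j\Phi_j$ is non-negative and lies in $C_1^{1,1}$. It vanishes on $\bigcap_j\{\nu_j\le1\}$. The slices of these sets at $x_1=0$ are nested compact subsets of the unit ball, so $f\in\mathcal B$. By (7) and Lemma 3(i), $f=G_j$ on $\{\nu_j>4\}$.

Call a query $(n,x)$ *sharp at stage $j$* if $E_j(x)>\delta_j\Gamma(x)n^{-\alpha}$. If it is not sharp, put $\Phi_j(n;x)=0$. If it is, define $\Phi_j(n;x)$ by (7) with $P_e$ in place of $P$, where $e=\delta_j\Gamma(x)n^{-\alpha}/\ell_j^2$. Then

$$f(n;x)=G_0(x)+\sum_j\Phi_j(n;x)$$

satisfies (FE). Stages after $j$ contribute nothing to a query that is not sharp at stage $j$, or that has $\nu_j>4$.

Fix $j$, condition on the earlier stages, and drop the index from the parameters. Constants may now depend on $j$ but not on $\ell$. By (1), we may set

$$W_j=c_3\tau^{-D_{d-1}}=c_3S(\rho^q/\ell^2)^{1/\alpha}=c_3\ell^{-\kappa_{d-1}},$$

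with $c_3$ small. Consider a simulated run in which the later stages are omitted, the factor $1-\chi(\nu_j)$ is replaced by $1$, and $P_e$ is replaced by $\tilde P_e$. It is independent of $(U,Y)$. It agrees with the real run unless one of three events occurs.

*(a) A query with $\omega_0\ne0$ distinguishes $P_e$ from $\tilde P_e$.* Queries with $\omega_0\ne0$ have $\|x\|\ge\rho/2$. Their total price is at most $CW_j(\ell^2/\rho^q)^{1/\alpha}=Cc_3S$, which is at most $c_2K$ for small $c_3$. By Lemma 2(v), this event has probability at most $\delta_j$.

*(b) A sharp query with $|x_1|\le\rho/4$ has $\nu_j\le4$.* In this range $E_j\le C\tau$, so a sharp query costs at least $c\tau^{-1/\alpha}$. Since $\omega_1=1$ there, the query lies in the tube only if $U$ falls in a specified ball of radius $5\sqrt S$. This has probability at most $C\tau^{(d-1)/2}$. The event has probability at most $Cc_3\le\delta_j$.

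*(c) A sharp query with $|x_1|>\rho/4$ has $\nu_j\le4$.* In this range $E_j\le C|x_1|$. Using also $n\ge1$, a sharp query costs at least $c\rho^{\max(q-1,0)/\alpha}$. There are at most $CS(\rho/\ell^2)^{1/\alpha}\le CS^{1+2/\alpha}$ such queries. For $|\lambda|\ge1/4$ we have $\omega_2(\lambda)\ge\sqrt{1+\lambda^2}/3$. So each lies in the tube only if $Y$ falls in a specified ball of radius $12\sqrt S$, which has probability at most $CS^{-9m/32}$. Since $9m/32>1+2/\alpha$, the event has probability $o(1)$ as $\ell\to0$.

The single-point estimates in (b) and (c) also show that the simulated output has $\nu_j\le4$ with probability $o(1)$. Thus, for small enough $\ell$, the real output has $\nu_j>4$ with probability at least $1-3\delta_j$. Lemma 3(iii) then gives

$$\|\nabla f(\hat x(W_j))\|\ge c\ell\ge W_j^{-1/\kappa_{d-1}}/\log W_j .$$

By the Borel–Cantelli lemma, this holds almost surely for all large $j$. Fubini's theorem fixes one outcome of $f$ and its oracle. □

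We can now say what replaces an exponent that ignores the scaling function.

**Corollary 1 (Arbitrary Scaling Functions)** *Let $d\ge10+8/\alpha$. For every continuous $\Gamma\ge1$, the optimal instancewise exponent on $\mathcal M$ is at most $(d-1)/2+1/\alpha$. Equality holds for $\Gamma(x)=\exp\|x\|$.*

*Proof* Run the method of Theorem 3 with $\tau=\epsilon$. For fixed $b$, all queries lie in a fixed bounded set, on which $\Gamma$ is bounded. The cost is at most $C_b(\epsilon^{-D_{d-1}}+\epsilon^{-1-2/\alpha})\log(1/\epsilon)$, and the first term dominates.

Conversely, $\exp\|x\|\ge c_q(1+\|x\|)^q$ for every $q$. After efforts are multiplied by a constant, an oracle for the polynomial scaling function is also one for the exponential. Apply Theorem 3 and let $q\to\infty$, so that $\kappa_{d-1}\to D_{d-1}$. □

## 5 Concluding Remarks

An unbounded scaling function changes the exponent of the work needed to find a stationary point. When the minimum is attained and $d\ge10+8/\alpha$, the optimal instancewise exponent increases with $q$ toward $(d-1)/2+1/\alpha$. Fast growth of the oracle error thus makes the exponent linear in the dimension. Three remarks describe the scope of these results.

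1. The lower bounds use non-convex functions and worst-case oracles satisfying (FE). They do not say that a particular quasi-Monte Carlo rule behaves this badly. They also do not cover the smoother classes needed for central differences, or direct gradient oracles with a faster decay rate.
2. The model in [5] allows an unknown constant in (FE). This does not affect Theorem 3 or Corollary 1. Multiplying every effort by $\lceil\log(1/\epsilon)\rceil$ eventually absorbs the constant and leaves the exponents unchanged.
3. We have not optimized the threshold $d\ge10+8/\alpha$, and we leave the exponents in smaller dimensions open. We also leave open the instancewise exponent on $\mathcal G$, which by Theorems 1 and 3 lies between $\kappa_{d-1}$ and $\kappa_\infty$.
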